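# The Fixed-Point CARE Iteration for Stochastic Riccati Equations Can Need $2^{2^{\Omega(n^2)}}$ Steps with One Brownian Motion and Entries $0,\pm1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kuo, Li and Lin solve stochastic continuous-time algebraic Riccati equations (SCAREs) by a monotone fixed-point iteration, FP-CARE, which they also use to start Newton's method. We determine its worst-case number of steps from the zero matrix, in exact arithmetic. For every large $n$ we construct a stabilizable and detectable SCARE of order $n$ with entries in $\{0,\pm1\}$, one Brownian motion, and at most $n$ controls, which act through the diffusion only. During the first $2^{2^{cn^2}}$ steps, where $c>0$ is an absolute constant, the relative error is at least $1/2$ and no iterate yields a stabilizing gain. Every rational stabilizing gain, however it is computed, needs $2^{cn^2}$ bits. For data in $\{0,\pm1\}$ with one Brownian motion and at most $n$ controls, we prove a matching upper bound $2^{2^{O(n^2)}}$, assuming the usual convergence hypotheses, an observable state weight and no cross term in the cost.

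## 1. Introduction

A linear control system with multiplicative white noise and quadratic cost has the form
$$dx=(Ax+Bu)\,dt+\sum_{i=1}^r(A_0^ix+B_0^iu)\,dw_i,\qquad J=E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the $w_i$ are independent Brownian motions. Inequalities between symmetric matrices refer to the positive semidefinite (PSD) order, and $\|\cdot\|$ is the spectral norm. Put
$$\Pi(X)=\begin{bmatrix}\Pi_{11}(X)&\Pi_{12}(X)\\ \Pi_{12}(X)^\top&\Pi_{22}(X)\end{bmatrix}=\sum_{i=1}^r[A_0^i\ \ B_0^i]^\top X\,[A_0^i\ \ B_0^i].$$
A gain $F$ is *stabilizing* if the operator
$$\mathcal L_F(X)=(A+BF)^\top X+X(A+BF)+\sum_i(A_0^i+B_0^iF)^\top X(A_0^i+B_0^iF)$$
is stable, that is, has its spectrum in the open left half-plane. We work under three assumptions.

- **(a1)** $R>0$, $Q\ge0$, $(Q,A)$ is observable, and $\operatorname{Ker}Q\subseteq\operatorname{Ker}A_0^i$ for all $i$.
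- **(a2)** Stabilizability: a stabilizing gain exists.
- **(a3)** Detectability: $X\mapsto(A+KQ)^\top X+X(A+KQ)+\Pi_{11}(X)$ is stable for some $K$.

With $R_c=R+\Pi_{22}$ and
$$A_c=A-BR_c^{-1}\Pi_{12}^\top,\qquad G_c=BR_c^{-1}B^\top,\qquad H_c=Q+\Pi_{11}-\Pi_{12}R_c^{-1}\Pi_{12}^\top,$$
all of which depend on $X$, the associated SCARE is
$$\mathcal R(X)\equiv A_c(X)^\top X+XA_c(X)-XG_c(X)X+H_c(X)=0.\tag{1.1}$$
It has a unique PSD solution $X_*$, and the gain
$$F(X)=-R_c(X)^{-1}(XB+\Pi_{12}(X))^\top$$
is stabilizing at $X=X_*$; see [6] and [12, Theorem 1.1].

Methods for (1.1) include Newton's method [5], a modified Newton method [8], and fixed-point and doubling iterations for a transformed equation [9]. The FP-CARE iteration of Huang, Kuo, Li and Lin [11, 12] freezes the coefficients. Starting from $X_0=0$, it takes $X_{k+1}$ to be the stabilizing solution of the ordinary Riccati equation (CARE)
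$$A_c(X_k)^\top X+XA_c(X_k)-XG_c(X_k)X+H_c(X_k)=0.\tag{1.2}$$
Under (a1)–(a3), $X_k$ increases to $X_*$ [11, Theorem 3.3]. Under a spectral radius condition, the convergence is R-linear with an unspecified factor below one [11, Theorem 3.5]. The iteration is also proposed as a source of starting points for Newton's method, whose convergence theorem requires a stabilizing gain. Between 3 and 10 steps were used for this purpose in [11, Table 1].

We ask what can be guaranteed in terms of the order $n$ when the data are small integers. Our results are the following.

**(i) Lower bound** (Theorem 5.4). For every large $n$ there is a SCARE satisfying (a1)–(a3), with $r=1$, $m\le n$, $B=0$ and entries in $\{0,\pm1\}$, on which FP-CARE needs more than $\nu=2^{2^{cn^2}}$ steps to bring the relative error below $1/2$ or to produce a stabilizing gain. Its R-linear factor is at least $1-1/\nu$. Every rational stabilizing gain contains a numerator or denominator larger than $\nu$ in modulus.

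**(ii) Upper bound** (Theorem 6.2). Assume (a1)–(a3), $m\le n$, $r\le2^\tau$, and integer data bounded by $2^\tau$. Then $2^{\tau2^{O(n^2)}}$ steps suffice for both tasks.

Repeated squaring is a familiar source of doubly exponential quantities. It underlies Khachiyan's example in semidefinite programming [14, 15], examples for monotone polynomial systems [7], and a recent bit-length bound for static output feedback [13]. Value iteration for concurrent games is also doubly exponentially slow [10]. These constructions spend at least one coordinate on each increase of scale, so their analogue here is a bound $2^{2^{\Omega(n)}}$. We know of no published worst-case step count in terms of $n$ for (1.2).

Two obstacles stand in the way of the exponent $n^2$. The map $X_k\mapsto X_{k+1}$ is monotone and concave, so it does not directly perform subtraction or multiplication. Moreover, for $r=1$ the unknown is only multiplied on the left and right by a few fixed matrices, so its entries cannot be addressed one at a time.

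We handle the first obstacle with the Cayley transform, as in the scattering description of electrical networks [2]. Related uses of duality to obtain exact arithmetic from convex constraints appear in [4, 18]. For the second, we store $\Omega(n^2)$ numbers as the coefficients of a $q$-difference operator and order them by the golden ratio. The encoding is analogous to the evaluation and interpolation of differential operators in [3], and the ordering is an instance of the three-distance theorem [16]. That one matrix product contains quadratically many approximately independent scalar products goes back to Strassen [17].

Section 2 associates a SCARE with a network, and Section 3 analyzes FP-CARE on nearly critical networks. Section 4 implements matrix arithmetic in networks. Sections 5 and 6 prove the two bounds. Two auxiliary constructions are given in the Appendix.

## 2. SCAREs Defined by Networks

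Write $|v|_P^2=v^\top Pv$. A *network* has nodes $0,\dots,p$. Node $j$ has an order $n_j\ge1$, a number $m_j\ge0$ of controls, and finitely many incoming edges. An edge $e\to j$ has a source node $s(e)$ and matrices
$$E_e\in\{0,\pm1\}^{n_{s(e)}\times n_j},\qquad J_e\in\{0,\pm1\}^{n_{s(e)}\times m_j}.$$
For a tuple $P=(P_0,\dots,P_p)$ of PSD matrices of orders $n_j$, put
$$q_j(P;x,u)=\sum_{e\to j}|E_ex+J_eu|^2_{P_{s(e)}}.$$
We specify networks by these forms. Positive integer coefficients stand for repeated edges. Define $\Phi$ and $\Psi$ by
$$x^\top\Phi_j(P)x=\tfrac12\min_u\{|x|^2+|u|^2+q_j(P;x,u)\},\qquad x^\top\Psi_j(P)x=\tfrac12\min_uq_j(P;x,u).$$
Both maps are monotone in the componentwise order, and $\Psi$ is positively homogeneous. Since the minimum of a sum is at least the sum of the minima,
$$\Phi(0)=\tfrac12I,\qquad \Phi(P+\Delta)\ge\Phi(P)+\Psi(\Delta)\quad(P,\Delta\ge0).\tag{2.1}$$

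Let $d_j$ be at least the number of edges with source $j$, and give those edges distinct labels $i(e)\in\{1,\dots,d_j\}$. The state $\xi$ consists of blocks $\xi_{j,i}\in\mathbb R^{n_j}$ for $0\le i\le d_j$. The control consists of blocks $u_j\in\mathbb R^{m_j}$.

Let $\Gamma_j$ have order $d_j+1$, with $1$ on the superdiagonal, $-1$ on the subdiagonal, $-1$ in position $(0,0)$, and zeros elsewhere. The *SCARE of the network* has $r=1$, $B=0$, $R=I$,
$$A=\bigoplus_j\Gamma_j\otimes I_{n_j},\qquad Q=\bigoplus_j\operatorname{diag}(1,0,\dots,0)\otimes I_{n_j},$$
and
$$(A_0^1\xi+B_0^1u)_{s(e),i(e)}=E_e\xi_{j,0}+J_eu_j\qquad(e\to j).$$
All other blocks of $A_0^1\xi+B_0^1u$ are zero. The entries of the data lie in $\{0,\pm1\}$. With the smallest $d_j$, the order is $\sum_jn_j+\sum_en_{s(e)}$. If $n_0=1$, every larger order is obtained by increasing $d_0$.

Set $\iota(P)=\bigoplus_jI_{d_j+1}\otimes P_j$. Call a gain *local* if it has the form $u_j=F_j\xi_{j,0}$. Let $\mathcal T_F(X)$ denote the solution $Y$ of
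$$A^\top Y+YA=-(A_0^1+B_0^1F)^\top X(A_0^1+B_0^1F).$$
When $A$ is stable, $\mathcal T_F$ preserves the PSD cone. We use the following standard result.

**Lemma 2.1** ([5]). *For any SCARE, $F$ is stabilizing if and only if $\mathcal L_F(Y)<0$ for some $Y>0$. In that case $-\mathcal L_F^{-1}$ preserves the PSD cone. If $r=1$, $B=0$ and $A$ is stable, then $F$ is stabilizing if and only if $\rho(\mathcal T_F)<1$.*

For a linear map $\mathcal T$ preserving the PSD cone and $Y>0$, the inequality $\mathcal T^i(Y)<Y$ implies $\rho(\mathcal T)<1$, while $\mathcal T(Y)\ge Y$ implies $\rho(\mathcal T)\ge1$.

**Proposition 2.2.** *For the SCARE of a network, the following hold.*

1. *$A$ is stable, and (a1) and (a3) hold.*
2. *$X_k=\iota(P^{(k)})$ with $P^{(k)}=\Phi^k(0)$. The gain $F(X_k)$ is local and is given by the minimizers in the definition of $\Phi(P^{(k)})$.*
3. *For a local gain, $\mathcal T_F(\iota(P))=\iota(P')$, where $x^\top P'_jx=\frac12q_j(P;x,F_jx)$. We also write $P'=\mathcal T_F(P)$.*

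*Proof.* Since $\Gamma_j$ is unreduced tridiagonal, none of its eigenvectors has zero initial entry. Hence $(Q,A)$ is observable. Together with $A+A^\top=-2Q$, this shows that $A$ is stable. The kernel condition follows from $A_0^1=A_0^1Q$.

For the same reason $A_\lambda=A-\lambda Q$ is stable for $\lambda\ge0$. We have $A_\lambda+A_\lambda^\top=-2(1+\lambda)Q$ and $A_0^{1\top}A_0^1\le\|A_0^1\|^2Q$. Thus the solution of $A_\lambda^\top Y+YA_\lambda=-A_0^{1\top}A_0^1$ satisfies
$$Y\le\frac{\|A_0^1\|^2}{2(1+\lambda)}I<I$$
for large $\lambda$. Lemma 2.1, applied with drift $A_\lambda$ and $F=0$, gives (a3).

Because $B=0$, equation (1.2) reads $A^\top X+XA=-H_c(X_k)$, and
$$\xi^\top H_c(X)\xi=\min_u\{|\xi|_Q^2+|u|^2+|A_0^1\xi+B_0^1u|_X^2\},$$
with minimizer $F(X)\xi$. Assertions 2 and 3 now follow from
$$|A_0^1\xi+B_0^1u|^2_{\iota(P)}=\sum_jq_j(P;\xi_{j,0},u_j)$$
and
$$\xi^\top\big(A^\top\iota(P)+\iota(P)A\big)\xi=-2\sum_j|\xi_{j,0}|^2_{P_j}.\qquad\square$$

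## 3. Convergence Analysis for Nearly Critical Networks

Let $0<\delta\le\frac12$. Call a network *$\delta$-critical* if $n_0=n_p=1$,
$$q_0(P;x,u)=P_p\{2x^2+(x+u)^2\},\tag{3.1}$$
and there is a tuple $\bar P$ with the following properties.

- **(n1)** $\frac12I\le\bar P_j\le2I$ for all $j$, with $\bar P_0=1$ and $\bar P_p=1-\delta$.
- **(n2)** For $j\ge1$, $\Psi_j(\bar P)=\bar P_j$, with a minimizer $u=\bar F_jx$ satisfying $|u|^2\le3|x|^2$.
- **(n3)** For $j\ge1$ and $x\ne0$, some edge $e\to j$ with $s(e)<j$ has $(E_e+J_e\bar F_j)x\ne0$.

At node $0$ the minimizer is $\bar F_0=-1$, and $\Psi_0(\bar P)=1-\delta$. Hence
$$(1-\delta)\bar P\le\Psi(\bar P)\le\bar P.\tag{3.2}$$

**Theorem 3.1.** *The SCARE of a $\delta$-critical network satisfies (a1)–(a3). Moreover:*

1. *$X_k\le16k\delta\,X_*$ for all $k$.*
2. *$\|X_*-X_k\|\ge(1-\delta)^k/(4\delta)$ for all $k$.*
3. *$F(X_k)$ is not stabilizing if $(1+4k)^2\le1/(4\delta)$.*

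*Proof.* Let $\Delta^{(i)}=\bar P-\mathcal T_{\bar F}^i(\bar P)$. Then
$$\Delta^{(1)}=(\delta,0,\dots,0),\qquad\Delta^{(i+1)}=\Delta^{(1)}+\mathcal T_{\bar F}(\Delta^{(i)}).$$
By induction and (n3), $\Delta^{(i)}\ge0$ and its components $0,\dots,i-1$ are positive definite, for $i\le p+1$. Therefore $\mathcal T_{\bar F}^{p+1}(\iota(\bar P))<\iota(\bar P)$, and $\bar F$ is stabilizing. With Proposition 2.2 this proves (a1)–(a3). In particular $X_*=\iota(P^*)$, where $P^*=\lim P^{(k)}$.

Inserting $u=\bar F_jx$ into the definition of $\Phi$ gives
$$\Phi(t\bar P)\le t\bar P+2I\le(t+4)\bar P\qquad(t\ge0).$$
Hence $P^{(k)}\le4k\bar P$.

Let $t$ be the largest number with $P^*\ge t\bar P$. By (2.1) and (3.2),
$$P^*\ge\tfrac12I+\Psi(P^*)\ge\big(\tfrac14+t(1-\delta)\big)\bar P.$$
Thus $t\ge1/(4\delta)$, which proves assertion 1.

Inequality (2.1) also gives $P^*-P^{(k+1)}\ge\Psi(P^*-P^{(k)})$. So $P^*-P^{(k)}\ge t(1-\delta)^k\bar P$, and component $0$ gives assertion 2.

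For $F=F(X_k)$, the control at node $0$ satisfies $x+u=x/(1+P_p^{(k)})$, and $P_p^{(k)}\le4k$. Under the hypothesis of assertion 3,
$$\mathcal T_F(\bar P)_0\ge(1-\delta)\Big(1+\frac1{2(1+4k)^2}\Big)\ge(1-\delta)(1+2\delta)\ge1.$$
For $j\ge1$ we have $\mathcal T_F(\bar P)_j\ge\Psi_j(\bar P)=\bar P_j$. Hence $\rho(\mathcal T_F)\ge1$. $\square$

**Remark 1.** When $B=0$, the modified Newton step of [11, Algorithm 4] coincides with (1.2). Theorem 3.1 therefore also applies to that method and to the hybrid [11, Algorithm 6], when they are started from zero.

**Example 1.** Take scalar nodes $z=P_0,a_0,b_0,\dots,a_5,b_5,b_6$, in this order. Node $0$ has the form (3.1), and the others have the forms
$$a_0:\ 4zx^2,\qquad b_0:\ zx^2,$$
$$a_{i+1}:\ (a_i+b_i)x^2,\qquad b_{i+1}:\ a_i(x+u)^2+b_i(x-u)^2.$$
Under $\Psi$, the last two forms produce the arithmetic and harmonic means. Conditions (n1)–(n3) hold with
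$$\bar a_i=\frac1{\bar b_i}=\frac{3^{2^i}+1}{3^{2^i}-1},\qquad\delta=\frac2{3^{64}+1}.$$
There are 14 nodes and 30 edges, so $n=44$ and $m=7$. The relative error is at least $1/2$ for $10^{28}$ steps, and none of the first $10^{14}$ gains is stabilizing.

This example makes one squaring for every six states. The next two sections obtain $\Omega(n^2)$ squarings from $n$ states.

## 4. Exact Matrix Arithmetic in Networks

For a rectangular matrix $Z$, put
$$\langle Z\rangle=\begin{bmatrix}0&Z^\top\\Z&0\end{bmatrix}.$$
A *circuit* is a list $S_0,\dots,S_p$ of symmetric matrices of norm at most $\frac13$. Here $S_0$ is the scalar $0$, and each other member satisfies one of the following relations, called its *gate*.

- **(G1)** $S_j=\langle\frac13\rangle$.
- **(G2)** $S_j=E^\top(S_{a_1}\oplus\dots\oplus S_{a_l})E$, with all $a_i<j$ and $E$ a signed permutation matrix.
- **(G3)** $S_j=\frac12(S_a+S_b)$, with $a<j$ and $b$ arbitrary.
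- **(G4$\pm$)** $S_j=\pm Z^\top Z$, where $S_a=\langle Z\rangle$ and $a<j$.

Feedback is allowed only through the second argument of (G3). The *size* of a circuit is the sum, over its gates, of the orders of the result and the arguments.

**Proposition 4.1.** *Suppose a circuit of size $C$ ends with a scalar $S_p=-s^2\ne0$. Then there is a $\delta$-critical network, with $\delta=2s^2/(1+s^2)$, whose SCARE has $m\le n=O(C)$.*

*Proof.* Let $T(S)=(I+S)(I-S)^{-1}$ and $\bar P_j=T(S_j)$. Then (n1) holds, and
$$T(S)+I=2(I-S)^{-1},\qquad T(-S)=T(S)^{-1}.\tag{4.1}$$
Use (3.1) at node $0$, and the following forms at the other nodes.

| Gate | $q_j(P;x,u)$ |
|---|---|
| G1 | $P_0\{2(x_1+x_2)^2+(x_1+u)^2+(x_2+u)^2\}$ |
| G2 | $2\lvert Ex\rvert^2_{P_{a_1}\oplus\dots\oplus P_{a_l}}$ |
| G3 | $\lvert x+u\rvert^2_{P_a}+\lvert x-u\rvert^2_{P_b}+2P_0\lvert u\rvert^2$ |
| G4$+$ | $2\lvert(x,0)\rvert^2_{P_a}$ |
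| G4$-$ | $2\lvert(x,u)\rvert^2_{P_a}$ |

We verify (n2). It is immediate for (G2). For (G1), the minimizer is $u=-(x_1+x_2)/2$. Half the minimum is $(x_1+x_2)^2+\frac14(x_1-x_2)^2=|x|^2_{\bar P_j}$.

For (G3), the parallelogram law and (4.1) give
$$\tfrac12q_j(\bar P;x,u)=|x+u|^2_{(I-S_a)^{-1}}+|x-u|^2_{(I-S_b)^{-1}}-|x|^2.$$
The minimum is attained at
$$x+u=(I-S_a)(I-S_j)^{-1}x,\qquad x-u=(I-S_b)(I-S_j)^{-1}x.\tag{4.2}$$
It equals $2x^\top(I-S_j)^{-1}x-|x|^2=|x|^2_{\bar P_j}$. Also $u=\frac12(S_b-S_a)(I-S_j)^{-1}x$, so $|u|\le|x|/2$.

For (G4$+$), the leading block of $(I-\langle Z\rangle)^{-1}$ is $(I-Z^\top Z)^{-1}$. Hence the leading block of $\bar P_a$ is $T(Z^\top Z)$.

The same is true of $\bar P_a^{-1}=T(\langle-Z\rangle)$. For (G4$-$), minimization over $u$ gives the inverse of this block, which is $T(-Z^\top Z)$. At the minimizer,
$$\tfrac12(|x|^2+|u|^2)\le|(x,u)|^2_{\bar P_a}=|x|^2_{\bar P_j}\le2|x|^2.$$
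This proves (n2).

For (G3), condition (n3) follows from the first equation in (4.2). For the other gates, every edge has an earlier source, so (n3) follows from $\bar P_j>0$. Finally, $\sum_jn_j+\sum_en_{s(e)}=O(C)$, and $m_j\le\sum_{e\to j}n_{s(e)}$ at every node. $\square$

It is convenient to describe circuits at a higher level. A *program* is a sequence of matrices, called *lines*. Scalars count as $1\times1$ matrices. Each line is one of the following.

- **(P1)** The input $Y$, or a partial permutation matrix (a $0/1$ matrix with at most one $1$ in each row and column).
- **(P2)** A sum, difference, product or transpose of earlier lines.
- **(P3)** A diagonal matrix whose diagonal entries are earlier scalar lines.
- **(P4)** The reciprocal of a nonzero scalar line computed without using $Y$.
- **(P5)** The solution $Z$ of $Z=\frac12(M+EZE^\top)$, where $M$ is an earlier line and $E$ is a permutation matrix.

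The *cost* is the sum, over all lines, of the numbers of rows and columns of the line and its operands.

**Proposition 4.2.** *For a program of cost $C$, there are gates of total size $O(C)$ and numbers $\lambda_M\in(0,\frac13]$, one for each line $M$, with the following property. Let $\|Y\|\le1$, and append the gates to a list containing $S_0$ and $\langle Y/3\rangle$. Then the new members have norm at most $\frac13$, obey (G1)–(G4), and include every $\langle\lambda_MM\rangle$. Neither the gates nor the $\lambda_M$ depend on $Y$.*

*Proof.* Say that $Z$ is *available* if $\langle Z\rangle$ is in the list. Gate (G2) provides transposes, sign changes, permutations, direct sums, and padding by zeros. Gate (G3) provides averages.

If $U$ and $V$ are available and have the same number of rows, then $Z=\frac12[U\ \ V]$ is available. With $E=\operatorname{diag}(I,-I)$,
$$\tfrac12\big(Z^\top Z+E(-Z^\top Z)E\big)=\langle\tfrac14V^\top U\rangle.$$
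So one quarter of any product is available. This includes scalar multiples, since $\lambda I$ is a direct sum.

We represent a line $M$ by an available pair $(\lambda M,\lambda)$ with $\lambda>0$.

- For (P1), take $\lambda=\frac13$.
- For (P2), let the operands have denominators $\lambda$ and $\lambda'$. Cross-multiplication and averaging give a sum or difference with denominator $\lambda\lambda'/8$. A product has denominator $\lambda\lambda'/4$, and a transpose keeps its denominator.
- For (P3), let the pairs be $(\lambda_ix_i,\lambda_i)$, $1\le i\le K$. Use the common denominator $4^{1-K}\prod_i\lambda_i$. Shared prefix and suffix products give it and all $K$ numerators with $O(K)$ scalar operations. Then take the direct sum of the numerators.
- For (P4), exchange numerator and denominator, changing both signs if necessary.
- For (P5), the matrix $\lambda Z=\sum_{i\ge0}2^{-i-1}E^i(\lambda M)(E^\top)^i$ has norm at most $\frac13$. Append $\langle\lambda Z\rangle$ by (G3), followed by its second argument $\langle\lambda EZE^\top\rangle$ by (G2).

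All these operations preserve the norm bound, and no denominator depends on $Y$. $\square$

## 5. The Lower Bound

For a finitely supported function $y:\mathbb Z^2\to\mathbb R$, define the bi-infinite band matrix
$$M[y]_{i,i+b}=\sum_ay(a,b)\,2^{ai}.$$
Let $M_K[y]$ be its section with row and column indices in $[-K,K]$. Direct multiplication gives $M[y]M[y']=M[y*y']$, where
$$(y*y')(v)=\sum_{(a,b)+(a',b')=v}2^{a'b}\,y(a,b)\,y'(a',b').\tag{5.1}$$

Fix an integer $D\ge1$. Call an operation on such functions *cheap* if a program of cost $O(D)$ transforms the sections $M_{4D}$ of its arguments into that of its result, whenever the arguments and the result are supported in $[-D,D]^2$.

**Lemma 5.1.** *The following operations are cheap.*

1. *The swap $y\mapsto\hat y$, where $\hat y(a,b)=y(b,a)$.*
2. *The shear that moves $y(a,b)$ to $(a+b,b)$ and multiplies it by $2^{b(b-1)/2}$, and its inverse.*
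3. *Setting $y$ to zero outside a given interval of $a$, or of $b$.*
4. *The product (5.1).*
5. *Translation by a given $(a',b')\in[-D,D]^2$, with $y(a,b)$ multiplied by $2^{a'b}$.*

*Proof.* The constant matrices used below have cost $O(D)$ by Lemma 8.1.

(1) Let $V=(2^{ij})_{i,j\in\mathbb Z}$. Then
$$(M[y]V)_{ij}=2^{ij}\sum_{a,b}y(a,b)2^{ai+bj}=(M[\hat y]V)_{ji}.$$
Take an interval of rows $\mathcal J\subseteq[j_0,j_0+D]$ with $|j_0|\le5D$, and put
$$\mathcal I=[0,3D],\qquad\mathcal K=[-D,4D],\qquad\mathcal K'=[j_0-D,j_0+2D].$$
Both band matrices have bandwidth at most $D$, so
$$M[\hat y]_{\mathcal J\mathcal K'}\,V_{\mathcal K'\mathcal I}=\big(M[y]_{\mathcal I\mathcal K}\,V_{\mathcal K\mathcal J}\big)^\top.$$
The right side uses only $M_{4D}[y]$. The matrix $V_{\mathcal K'\mathcal I}=V_{\mathcal I\mathcal I}\operatorname{diag}(2^{(j_0-D)i})$ has an inverse of cost $O(D)$. We thus recover the rows $\mathcal J$ of $M[\hat y]$ completely. A bounded number of such intervals gives $M_{5D}[\hat y]$, which is more than required.

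(2) Let $\Delta=\operatorname{diag}(2^{i(i-1)/2})$. The map $M\mapsto\Delta^{-1}M\Delta$ multiplies entry $(i,i+b)$ by $2^{bi+b(b-1)/2}$. This is the shear, and $M\mapsto\Delta M\Delta^{-1}$ is its inverse.

(3) Restricting $b$ means retaining an interval of diagonals. After padding with an offset between rows and columns, this takes two triangular truncations. They cost $O(D)$ by Lemma 8.2. To restrict $a$, swap before and after.

(4) By the proof of (1), two swaps turn $M_{4D}[y]$ into $M_{5D}[y]$. The product $M_{5D}[y]M_{5D}[y']$ agrees with $M[y*y']$ on $[-4D,4D]^2$.

(5) Apply (4) with $y'$ the unit mass at $(a',b')$. Its matrix is a diagonal matrix times a shift. $\square$

Let $\varphi=(1+\sqrt5)/2$, and order $\mathbb Z^2$ by the injective functional $\ell(a,b)=a+b\varphi$. The map $g(a,b)=(b,a+b)$ is a shear followed by a swap. It satisfies
$$\ell(gv)=\varphi\,\ell(v),\qquad I+g=g^2.\tag{5.2}$$

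Let $f_0=0,f_1=1,\dots$ be the Fibonacci numbers. Fix an even $j\ge2$ and put
$$h=f_{j+2},\qquad\alpha=(f_{j+1},-f_j),\qquad\beta=(-f_{j+2},f_{j+1}).$$
On the strip $\Omega=\mathbb Z\times\{0,\dots,h-1\}$, define
$$\sigma(a,b)=\begin{cases}(a,b)+\alpha,&b\ge f_j,\\(a,b)+\beta,&b<f_j.\end{cases}$$

**Lemma 5.2.** *The points $v_t=\sigma^t(0,0)$, $t\in\mathbb Z$, enumerate $\Omega$ in increasing order of $\ell$. Let $N$ be the first $t\ge0$ for which $v_t$ has first coordinate at least $h$. Then $v_0,\dots,v_N\in(-2h,2h)\times[0,h)$ and $h^2/2\le N\le4h^2$.*

*Proof.* The identity $f_{j+1}-f_j\varphi=(-\varphi)^{-j}$ gives $\ell(\alpha)=\varphi^{-j}$ and $\ell(\beta)=\varphi^{-j-1}$. So $\ell$ increases along the orbit.

On the second coordinate, $\sigma$ adds $f_{j+1}$ modulo $h$, and these two numbers are coprime. Hence $\sigma$ is a bijection, and $h$ successive steps visit every value of $b$ once. By Cassini's identity their total displacement is
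$$f_{j+1}\alpha+f_j\beta=(f_{j+1}^2-f_jf_{j+2},0)=(1,0).$$
Therefore the orbit is all of $\Omega$.

For $0\le t\le N$, the inequality $\ell(v_t)\ge0$ gives $a>-2h$, and the choice of $N$ gives $a<2h$. Counting points yields $N\le4h^2$. Finally, $N\varphi^{-j}\ge\ell(v_N)\ge h$ and $h\le\varphi^{j+1}$, so $N\ge h^2/\varphi$. $\square$

Put $D=24h$ and $\eta=2^{-2^h}$. Identify $y\in\mathbb R^{N+1}$ with the function equal to $y_t$ at $v_t$ for $0\le t\le N$, and zero elsewhere.

**Lemma 5.3.** *A program of cost $O(h)$ computes, from $M_{4D}[y]$, the scalar $y_N$ and the matrix $M_{4D}[\mathcal G(y)]$, where*
$$\mathcal G(y)_0=\eta,\qquad\mathcal G(y)_{t+1}=\sum_{s,s'}w_{tss'}\,y_sy_{s'}\quad(0\le t<N).$$
*Here $0\le w_{tss'}\le2^{O(h^2)}$ and $w_{ttt}>0$. Moreover, $w_{tss'}=0$ unless $s=s'=t$ or $\max(s,s')>t$.*

*Proof.* Move $y$ by $g$ to obtain $y'$, form $y*y'$, and move the result by $g^{-2}$. Each of $g^{\pm1}$ at most doubles the maximum norm, so all supports stay in $[-D,D]^2$. By Lemma 5.1 we obtain, at cost $O(h)$, the function
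$$z(v)=\sum_{v_s+gv_{s'}=g^2v}\omega_{ss'}\,y_sy_{s'},$$
where each $\omega_{ss'}$ is a power of two with exponent $O(h^2)$.

By (5.2), the term $y_t^2$ occurs in $z(v_t)$. Every term of $z(v)$ satisfies
$$\ell(v)=\frac{\ell(v_s)+\varphi\,\ell(v_{s'})}{1+\varphi}.$$
This is a convex combination with positive weights. Hence the restriction of $z$ to $\Omega$ is supported on $v_0,\dots,v_N$, and each term of $z(v_t)$ has $s=s'=t$ or $\max(s,s')>t$.

Restrict $z$ to $\Omega$ and then to $a<h$. The second restriction removes exactly the value at $v_N$. Translate the part with $b\ge f_j$ by $\alpha$ and the other part by $\beta$. This moves the value at $v_t$ to $v_{t+1}$, with another positive weight of the same kind. Finally add the mass $\eta$ at the origin. Its matrix is $\eta I$, and $\eta$ is obtained from $\frac12$ by $h$ squarings.

To obtain $y_N$, restrict $y$ to $a\ge h$. If $v_N=(a_N,b_N)$, then entry $(0,b_N)$ of the resulting matrix is $y_N$. $\square$

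**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, put $\nu=2^{2^{cn^2}}$. There is a SCARE of order $n$ satisfying (a1)–(a3), with $r=1$, $m\le n$, $B=0$, $R=I$ and all entries in $\{0,\pm1\}$, for which the following hold, where $X_k$ are the FP-CARE iterates from $X_0=0$.*

1. *For $0\le k\le\nu$, we have $X_k\le\frac12X_*$, and $F(X_k)$ is not stabilizing.*
2. *$\|X_*-X_k\|\ge\nu(1-1/\nu)^k$ for all $k\ge0$.*
3. *Every stabilizing gain with rational entries has an entry whose numerator or denominator exceeds $\nu$ in modulus.*

*Proof.* Apply Proposition 4.2 to the program of Lemma 5.3. Let $\lambda$ and $\lambda'$ be the denominators of its matrix and scalar outputs, and put $\theta=3\lambda/2\in(0,1)$.

Let $W=\max\{1,\max_t\sum_{s,s'}w_{tss'}\}$, so that $W\le2^{O(h^2)}$. For large $h$ we have $4W\eta\le1$, and $\|M_{4D}[y]\|\le1$ for all $y\in[0,\eta]^{N+1}$. The map $\theta\mathcal G$ sends this box into itself. By Brouwer's theorem it has a fixed point $y$ there. Since $y_0=\theta\eta$ and $y_{t+1}\ge\theta w_{ttt}y_t^2$, all coordinates of $y$ are positive.

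Put $\mu_t=\max_{s\ge t}y_s$. For $t\le s<N$, the support condition on the weights gives
$$y_{s+1}\le Wy_s^2+W\eta\,\mu_{s+1}\le W\mu_t^2+\tfrac14\mu_{t+1}.$$
Hence $2W\mu_{t+1}\le(2W\mu_t)^2$. As $2W\mu_0\le\frac12$,
$$0<y_N\le2^{-2^N}.\tag{5.3}$$

We now close the circuit. The fixed-point equation gives
$$\tfrac13M_{4D}[y]=\tfrac12\big(0+\lambda M_{4D}[\mathcal G(y)]\big).$$
Thus $\langle M_{4D}[y]/3\rangle$ can be introduced by (G3). Its first argument is a direct sum of copies of $S_0$, and its second is the matrix output of the gates that follow. After those gates, append $-(\lambda'y_N)^2$ by (G4$-$).

This circuit has size $O(h)$. Proposition 4.1 and (5.3) give a $\delta$-critical network with $\delta\le2^{-2^N}$, whose SCARE has order at most $C_1h$ for an absolute constant $C_1$.

Given $n$, choose the largest admissible $h$ with $C_1h\le n$. Since $f_{j+4}\le3f_{j+2}$, we have $h\ge n/(3C_1)$. Increase $d_0$ until the order is exactly $n$. By Lemma 5.2,
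$$\delta\le2^{-2^{c_1n^2}},\qquad c_1=1/(18C_1^2).$$
With $c=c_1/2$, Theorem 3.1 gives assertions 1 and 2 for large $n$.

For assertion 3, let $F$ be stabilizing and let $X_F$ solve $\mathcal L_F(X_F)=-Q-F^\top F$. Completing the square gives
$$\mathcal L_F(X_*)+Q+F^\top F=(F-F(X_*))^\top R_c(X_*)(F-F(X_*))\ge0.$$
So $X_F\ge X_*$ by Lemma 2.1, and $\|X_F\|\ge1/(4\delta)$.

Suppose all numerators and denominators in $F$ have modulus at most $\nu$. After clearing denominators, $X_F$ solves a nonsingular linear system of order at most $n^2$, with integer data bounded by $(n\nu)^{O(n^2)}$. Cramer's rule gives $\|X_F\|\le(n\nu)^{O(n^4)}$. For large $n$ this is smaller than $1/(4\delta)$, a contradiction. $\square$

## 6. The Matching Upper Bound

We use the following bound from real algebraic geometry.

**Lemma 6.1** ([1]). *Suppose an integer polynomial in $K$ variables, of degree at most $d$ with $d\ge2$ and with coefficients of at most $b$ bits, has a real zero. Then it has one of norm at most $2^{b\,d^{O(K)}}$.*

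**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Assume (a1)–(a3), $m\le n$, $\tau\ge1$, $r\le2^\tau$, and integer data of modulus at most $2^\tau$. Put $\kappa=2^{\tau2^{Cn^2}}$. Then $\|X_*\|\le\kappa$, the iterates from $X_0=0$ satisfy*
$$0\le X_*-X_k\le(1-1/\kappa)^kX_*,$$
*and $F(X_k)$ is stabilizing for all $k\ge\kappa$.*

*Proof.* Consider the jointly affine function
$$\mathcal N(X,Y)=\begin{bmatrix}A^\top X+XA+Q&XB\\B^\top X&R\end{bmatrix}+\Pi(Y).$$
We first show that $\mathcal N(X,X_k)\ge0$ implies $X\le X_{k+1}$. The Schur complement of the lower right block is the left side of (1.2); call it $Z\ge0$. Put $\Delta=X-X_{k+1}$ and $\tilde A=A_c(X_k)-G_c(X_k)X_{k+1}$. Then
$$\tilde A^\top\Delta+\Delta\tilde A=Z+\Delta G_c(X_k)\Delta\ge0.$$
Since $\tilde A$ is stable, $\Delta\le0$.

Both $\mathcal N(X_*,X_*)$ and $\mathcal N(X_1,0)$ are PSD, and $\mathcal N$ is monotone in its second argument. Hence, for $0\le t\le1$,
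$$X_k\ge tX_*\quad\Longrightarrow\quad X_{k+1}\ge tX_*+(1-t)X_1.$$
Observability gives $X_1>0$. For any $\gamma$ with $\gamma X_1\ge X_*$, induction now yields
$$0\le X_*-X_k\le(1-1/\gamma)^kX_*.\tag{6.1}$$

To bound $\gamma$, consider the following polynomial system, in which $X=UU^\top$, $X'=U'U'^\top$, and $Y$ is symmetric:
$$\begin{gathered}R_c(X)F+(XB+\Pi_{12}(X))^\top=0,\qquad\mathcal L_F(X)+Q+F^\top RF=0,\\ RR'=I,\qquad A^\top X'+X'A-X'BR'B^\top X'+Q=0,\\ \gamma X'-X=VV^\top,\qquad\mathcal L_F(Y)=-I.\end{gathered}$$
Its unknowns $U,U',V,F,R',Y,\gamma$ comprise $O(n^2)$ real variables. Its degrees are bounded, and its coefficients have $O(\tau+\log n)$ bits. It has a real solution. By uniqueness of the PSD solutions, every real solution has $X=X_*$, $X'=X_1$ and $F=F(X_*)$, and hence $Y>0$.

Apply Lemma 6.1 to the sum of the squares of these equations. We obtain a solution all of whose components have norm at most $\Lambda=2^{\tau2^{O(n^2)}}$. Enlarge $\Lambda$ to bound $r$ and the norms of the data as well. Then (6.1) gives $\|X_*-X_k\|\le\Lambda e^{-k/\Lambda}$.

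Since $R_c(X_k)\ge R\ge\Lambda^{-1}I$, the formula for the gain gives
$$\|F(X_k)-F(X_*)\|\le\Lambda^{O(1)}\|X_k-X_*\|.$$
Consequently $\|\mathcal L_{F(X_k)}(Y)+I\|\le\Lambda^{O(1)}e^{-k/\Lambda}$. This is below one once $k$ exceeds a fixed power of $\Lambda$, and then $F(X_k)$ is stabilizing by Lemma 2.1. Choosing $C$ large enough proves all the assertions. $\square$

## 7. Conclusions

Consider SCAREs satisfying (a1)–(a3), with one Brownian motion, at most $n$ controls and entries in $\{0,\pm1\}$. In the worst case, FP-CARE started from zero takes $2^{2^{\Theta(n^2)}}$ steps to halve the error. The same count holds for reaching the stabilizing start required by the convergence theorem for Newton's method. The best R-linear factor valid for the whole class is $1-2^{-2^{\Theta(n^2)}}$. Any initialization procedure that writes down a stabilizing gain as ratios of binary integers needs $2^{\Omega(n^2)}$ bits of output on some instances.

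The constant $c$ in our construction is small, and the instances are extremely close to losing stabilizability. The results are therefore consistent with the fast convergence observed in [11]. Our instances also use a number of controls that grows with $n$, and we leave the sharp step count for a fixed number of controls open.

## 8. Appendix

**Lemma 8.1.** *For index intervals whose endpoints have modulus $O(K)$, the following matrices have programs of cost $O(K)$ that do not use the input.*

1. *Diagonal and Hankel matrices whose defining sequence can be computed from $1$ by $O(K)$ rational operations. This includes the sequences $2^{\epsilon i(i-1)/2+\gamma i}$ with integers $\epsilon=O(1)$ and $\gamma=O(K)$.*
2. *Sections of $V=(2^{ij})$.*
3. *The inverse of $V_K=(2^{ij})_{0\le i,j<K}$.*

*Proof.* (1) Diagonal matrices are given by (P3). The stated sequences have consecutive ratios in geometric progression, so they take $O(K)$ operations.

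The all-ones vector has cost $O(K)$, by repeatedly doubling its length. Multiplying it by a diagonal matrix gives any admissible column $x$, say of length $K$. Apply (P5) with $M=[x\ 0\ \cdots\ 0]$ and $E$ the cyclic shift. Column $j$ of the result, for $0\le j<K$, is
$$\frac{2^{-j-1}}{1-2^{-K}}E^jx.$$
A diagonal scaling gives the circulant with first column $x$. Every Hankel matrix is a column-reversed submatrix of a circulant of at most twice its larger dimension.

(2) The identity $ij=\binom{i+j}2-\binom i2-\binom j2$ writes each section as a Hankel matrix between two diagonal matrices.

(3) Let $\chi(x)=\prod_{j=0}^{K-1}(x-2^j)=\sum_s\chi_sx^s$, and let $H=(\chi_{s+t+1})_{0\le s,t<K}$. Since
$$\sum_{s,t}\chi_{s+t+1}x^sy^t=\frac{\chi(x)-\chi(y)}{x-y},$$
we have $V_KHV_K=\operatorname{diag}(\chi'(2^j))$. Hence $V_K^{-1}=HV_K\operatorname{diag}(1/\chi'(2^j))$.

Put $\pi_s=\prod_{i=1}^s(2^i-1)$. The $q$-binomial theorem and direct multiplication give
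$$\chi_{K-s}=(-1)^s2^{\binom s2}\frac{\pi_K}{\pi_s\pi_{K-s}},\qquad\chi'(2^j)=(-1)^{K-1-j}\,2^{\binom j2+j(K-1-j)}\,\pi_j\pi_{K-1-j}.$$
Both sequences take $O(K)$ rational operations. $\square$

**Lemma 8.2.** *The upper triangular part of a $K\times K$ input has a program of cost $O(K)$.*

*Proof.* After padding, assume that $K$ is a power of four. We treat a more general task: given an $l\times l$ grid of $d\times d$ tiles, with $d$ a power of four, keep the upper triangle of every tile. For $d=1$ there is nothing to do.

For $d>1$, split each tile into a $4\times4$ grid of subtiles. One fixed subtile position can be selected and moved, in all tiles at once, by a map $Y\mapsto EYE'$ with partial permutation matrices $E,E'$. Six such maps retain the subtiles above the diagonal.

Four further maps place the four diagonal subtiles of each tile in a $2\times2$ grid. This gives a $2l\times2l$ grid of tiles of order $d/4$, whose total order is $ld/2$. Solve this smaller task, move the subtiles back, and add the retained part.

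The work outside the recursive call costs $O(ld)$, and the total order halves in each call. The whole cost is $O(K+K/2+K/4+\cdots)=O(K)$. $\square$
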